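# Random Non-Adaptive Optimization of Gaussian Processes by Sampling from the Law of the Maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm that approximates the maximum of a Gaussian process by observing it at $n$ independent draws from the distribution of its maximizer. For every Gaussian process with continuous paths on a compact metric space, we bound the expected error by Dudley's entropy integral with the covering number $N(r)$ replaced by $1+(N(r)-1)/n$. On $[0,1]^d$, if $\operatorname{Var}(f(s)-f(t))\le |s-t|^{2H}$ with $0<H<1$, the error is $O(n^{-H/d})$ whatever the mean function. For $d=1$ and $H=1/2$ it is at most $2.79/\sqrt n$ for every $n$. No non-adaptive algorithm has a better order uniformly over this class of priors. Any non-adaptive algorithm chosen without regard to the prior, such as equal spacing, loses a factor of order $\sqrt{\log n}$, for infinitely many $n$, on some centered prior in the class.

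**Key words:** Global optimization, average performance, Gaussian process, metric entropy, localization.

## 1. Introduction

A non-adaptive algorithm for global optimization fixes its observation sites before seeing any function value. When the objective function is a sample path of a known stochastic process, a natural choice is to simulate independent paths and observe the objective at their maximizers. This algorithm has no tuning parameter. It is also composite, since the number $n$ of observations need not be known in advance.

Al-Mharmah and Calvin (1996) analyzed this algorithm for Brownian motion, whose maximizer has the arcsine distribution. They found an expected error asymptotic to $0.676/\sqrt n$, and showed that the flatter Beta(2/3,2/3) density lowers the constant to $0.662$. Equal spacing gives $0.583$ (Calvin 1995), and no non-adaptive algorithm improves the order $n^{-1/2}$ (Ritter 1990). Al-Mharmah and Calvin closed by asking how their reasoning extends to other probabilities. Calvin and Glynn (1996) treated a class of diffusions. These analyses describe the path near its maximizer, and no such description is available for a general prior.

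Our main purpose is to bound the error of the same algorithm for every continuous Gaussian prior and every $n$ (Theorem 3.1). Suppose in particular that the domain is $[0,1]^d$ and that the increments have variance at most $|s-t|^{2H}$, with $0<H<1$. The bound is then an explicit multiple of $n^{-H/d}$ (Theorem 3.2). Two constructions show how far it can be improved. In the worst case over this class, flattening the distribution or passing to deterministic sites gains at most a constant factor (Theorem 4.1). An algorithm that ignores the prior loses a factor $\sqrt{\log n}$, along a subsequence, on a single centered prior in the class (Theorem 4.2).

The earlier bounds known to us under Hölder conditions alone contain this logarithm. Grünewälder et al. (2010), who also assume a regular mean function, bound the error of a grid by a multiple of $n^{-H/d}\sqrt{\log n}$. Their lower bound, which covers adaptive algorithms, is smaller by a factor of order $\log n$. Borovkov et al. (2017) obtain the same upper order for centered processes on the interval. Theorem 4.2 shows that the logarithm cannot be removed for grids, and Theorem 3.2 removes it by changing the sites.

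Two other lines of work are related. The algorithm is a single batch of Thompson sampling, whose behavior over many batches is studied by Kandasamy et al. (2018). De et al. (2024) and Nadimpalli (2026) approximate a Gaussian supremum using a small set of indices, but they add constants to the retained values, so their approximation is not an observed value of the function.

Our proof follows Fernique's (1978) functional along a martingale that leads from the distribution of the maximizer to the empirical distribution of the sites. Liu (2025) characterizes this functional up to a constant factor. We need its small increments, which we estimate by the localization method of Lovász and Simonovits (1993), in the form given by Klartag (2017). The resulting inequality is a local relative of the variance inequality of Delalande and Mérigot (2023) in optimal transport. The use of nested partitions to study empirical measures goes back to Dudley (1969).

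Section 2 fixes the notation, Section 3 proves the error bounds, and Section 4 compares the algorithm with other non-adaptive algorithms. Section 5 concludes.

## 2. Notation

Let $f$ be a Gaussian process with continuous paths on a compact metric space $T$. We call its law the prior, and we place no further restriction on its mean. It is standard that $E\sup|f|<\infty$ and that the pseudometric

$$\rho(s,t)=\operatorname{Var}(f(s)-f(t))^{1/2}$$

is continuous. Diameters refer to $\rho$, and the same definition is used for Gaussian vectors. Let $N(r)$ be the least number of closed $\rho$-balls of radius $r$, with centers in $T$, that cover $T$.

Let $f^*=\max_T f$, let $t^*$ be a measurable choice of maximizer, and let $h$ be the distribution of $t^*$. A non-adaptive algorithm $\mathcal A$ chooses sites $t_1,\dots,t_n$, which may be random but are independent of $f$. Its error is

$$\Delta_n^{\mathcal A}=f^*-\max_{1\le k\le n}f(t_k).$$

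We write $\Delta_n^h$ for the error when the sites are independent with distribution $h$.

For $0<H<1$ and $d\ge1$, let $\mathcal G(H,d)$ be the class of such processes on $T=[0,1]^d$ with

$$\rho(s,t)\le|s-t|^H,$$

where $|s-t|$ is the distance in the maximum norm. Put $\alpha=H/d$. Brownian motion plus any continuous function belongs to $\mathcal G(1/2,1)$.

For probabilities on a finite set, $K(\nu|\mu)=\sum_i\nu_i\log(\nu_i/\mu_i)$ is the relative entropy, and $\langle\mu,u\rangle=\sum_i\mu_iu_i$. For numbers $a$ and $b$, $K(b|a)$ is the relative entropy of $(b,1-b)$ with respect to $(a,1-a)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\kappa=\sqrt{\pi/8}$.

## 3. Error of the Random Algorithm

The key tool is Lemma 3.2. It bounds the loss from selecting a point whose distribution differs from that of the maximizer only on a set of small diameter. We begin with the one-dimensional estimate to which it reduces.

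**LEMMA 3.1.** *Let $Z$ have density $e^{-V}$ on an open interval, where $V$ is smooth and $V''\ge1$, and let $q$ be its quantile function. For $0<a<1$ and $0\le b\le1$,*

$$\int_a^b(q(v)-q(a))\,dv\le\min\left\{\kappa K(b|a),\ 2\sqrt{|b-a|\,K(b|a)}\right\}.\tag{1}$$

*Proof.* First, $q\circ\Phi$ is 1-Lipschitz. This is the one-dimensional case of Caffarelli's (2000) contraction theorem, and we recall the argument. Fix $y$ and put $z=q(\Phi(y))$, $p=e^{-V(z)}$ and $s=V'(z)$. The density at $z+x$ is at most $p\,\varphi(s+x)/\varphi(s)$, so

$$\Phi(y)\le p\,\frac{\Phi(s)}{\varphi(s)},\qquad 1-\Phi(y)\le p\,\frac{1-\Phi(s)}{\varphi(s)}.$$

The function $\Phi/\varphi$ increases and $(1-\Phi)/\varphi$ decreases. Using the first inequality if $s\le y$ and the second otherwise, we get $p\ge\varphi(y)$. Thus $(q\circ\Phi)'(y)=\varphi(y)/p\le1$.

Let $\lambda(v)=\log(v/(1-v))$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(y)-1)^2\ge1-e^{-y^2/2}$, that is, $4\Phi(y)(1-\Phi(y))\le e^{-y^2/2}$. Also $1-\Phi(|y|)\le\varphi(y)/|y|$. Hence

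$$(\lambda\circ\Phi)'(y)=\frac{\varphi(y)}{\Phi(y)(1-\Phi(y))}\ge\max\{1/\kappa,\ |y|\}.$$

The integral of $|y|$ over an interval of length $\ell$ is at least $\ell^2/4$. Therefore

$$|q(v)-q(a)|\le|\Phi^{-1}(v)-\Phi^{-1}(a)|\le\min\left\{\kappa|\lambda(v)-\lambda(a)|,\ 2|\lambda(v)-\lambda(a)|^{1/2}\right\}.$$

Both $q$ and $\lambda$ increase, and $\int_a^b(\lambda(v)-\lambda(a))\,dv=K(b|a)$. Integration gives (1), with the Cauchy–Schwarz inequality used for the second bound. ∎

We use the following special case of Theorem 1.2 of Klartag (2017).

*Localization theorem.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, $p\ge2$, and let $g$ be bounded and measurable with $\int g\,d\gamma=0$. Then $\gamma$ is a mixture of probability measures $\gamma_\omega$ with $\int g\,d\gamma_\omega=0$. Each $\gamma_\omega$ is either a point mass or the law of $x+Ze$, where $x\in\mathbb R^p$, $e$ is a unit vector, and $Z$ is as in Lemma 3.1.

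**LEMMA 3.2.** *Let $(X_i)_{i\in S}$ be a Gaussian vector with nonsingular covariance and arbitrary mean. Let $\mu$ be the distribution of the index $\tau$ of its largest coordinate. Suppose that the probability $\nu$ agrees with $\mu$ outside a set $Q\subset S$ of diameter at most $\delta$. Then for every $u\in\mathbb R^S$,*

$$E\max_i(X_i+u_i)-\langle\nu,u\rangle\ \ge\ E\max_iX_i-\delta\min\left\{\kappa K(\nu|\mu),\ 2\sqrt{\mu(Q)K(\nu|\mu)}\right\}.\tag{2}$$

*Proof.* We may assume that $|S|\ge2$. Write $X_i=m_i+x_i\cdot\xi$, where $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb R^{|S|}$. The Euclidean distance from $x_i$ to $x_j$ is $\rho(i,j)$. All $\mu_i$ are positive. Put $w_i=\nu_i/\mu_i$ and

$$R=\max_i(X_i+u_i)-X_\tau-w_\tau u_\tau.$$

Since $E\,w_\tau u_\tau=\langle\nu,u\rangle$, the assertion is a lower bound on $ER$.

Apply the localization theorem with $g=w_\tau-1$. For almost every $\omega$, ties among the $X_i$ have $\gamma_\omega$-measure zero. Let $\mu_\omega$ be the distribution of $\tau$ under $\gamma_\omega$. Then $\nu_\omega=w\mu_\omega$ is a probability that agrees with $\mu_\omega$ outside $Q$. Set

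$$K_\omega=K(\nu_\omega|\mu_\omega)=\int w_\tau\log w_\tau\,d\gamma_\omega.$$

The averages of $K_\omega$ and $\mu_\omega(Q)$ over $\omega$ are $K(\nu|\mu)$ and $\mu(Q)$. By the Cauchy–Schwarz inequality it therefore suffices to show that

$$E_\omega R\ge-\delta\min\left\{\kappa K_\omega,\ 2\sqrt{\mu_\omega(Q)K_\omega}\right\},\tag{3}$$

where $E_\omega$ denotes expectation under $\gamma_\omega$. If $\gamma_\omega$ is a point mass, then $w_\tau=1$ at that point, so $R\ge0$ and (3) holds.

Otherwise $\xi=x+q(U)e$, where $U$ is uniform on $(0,1)$ and $q$ is as in Lemma 3.1. Each $X_i$ is an affine function of $q(U)$ with slope $a_i=x_i\cdot e$. Label the indices of positive $\mu_\omega$-mass $1,\dots,L$, in the order in which they attain the maximum as $U$ increases. Then $a_1<\dots<a_L$. Put

$$A_l=\mu_\omega\{1,\dots,l\},\qquad B_l=\nu_\omega\{1,\dots,l\},\qquad A_0=B_0=0.$$

We have $\tau=l$ when $A_{l-1}<U<A_l$, and

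$$X_{l+1}-X_l=(a_{l+1}-a_l)(q(U)-q(A_l)),\qquad 1\le l<L.$$

Define $\tau'=l$ when $B_{l-1}<U\le B_l$. This index has distribution $\nu_\omega$, so $E_\omega u_{\tau'}=E_\omega w_\tau u_\tau$. Consequently $E_\omega R\ge-E_\omega(X_\tau-X_{\tau'})$. Almost surely

$$X_\tau=X_1+\sum_{l<L}(X_{l+1}-X_l)1_{\{U>A_l\}},$$

and the same formula with $B_l$ in the indicator gives $X_{\tau'}$. Hence

$$E_\omega(X_\tau-X_{\tau'})=\sum_{l<L}(a_{l+1}-a_l)\int_{A_l}^{B_l}(q(v)-q(A_l))\,dv.\tag{4}$$

The log-sum inequality gives $K(B_l|A_l)\le K_\omega$. Since the two measures agree outside $Q$, we also have $|B_l-A_l|\le\mu_\omega(Q)$. By Lemma 3.1, each integral in (4) is at most the minimum in (3).

If none of $1,\dots,L$ lies in $Q$, all the integrals vanish. Otherwise let $l'$ and $l''$ be the first and last of these indices in $Q$. Then $A_l=B_l$ unless $l'\le l<l''$. The coefficients of the remaining terms in (4) sum to

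$$a_{l''}-a_{l'}=(x_{l''}-x_{l'})\cdot e\le\delta.$$

This proves (3). ∎

The next lemma applies (2) repeatedly, revealing the positions of the sites one cell at a time.

**LEMMA 3.3.** *Let $(X_i)_{i\in S}$ be a Gaussian vector, and let $\tau$ be a random index with distribution $\mu$, which may depend on $X$. Let $\tau_1,\dots,\tau_n$ be independent draws from $\mu$, independent of $X$. Let $\mathcal P_0,\dots,\mathcal P_J$ be successively finer partitions of $S$, beginning with $\{S\}$ and ending with the singletons. Suppose that the cells of $\mathcal P_j$ have diameter at most $\delta_j$. Then there are numbers $0=D_0\le\dots\le D_J$ with*

$$D_j\le\log\left(1+\frac{|\mathcal P_j|-1}{n}\right)\tag{5}$$

*such that*

$$EX_\tau-E\max_{k\le n}X_{\tau_k}\le\sum_{j=0}^{J-1}\delta_j\min\left\{\kappa(D_{j+1}-D_j),\ 2\sqrt{D_{j+1}-D_j}\right\}.\tag{6}$$

*Proof.* The $D_j$ will depend only on $\mu$, $n$ and the partitions. By adding independent normal variables of variance $\varepsilon$ to the coordinates and letting $\varepsilon\to0$, we may assume that the covariance is nonsingular.

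For a probability $\nu$ on $S$, define

$$F(\nu)=\inf_u\left\{E\max_{i\in\operatorname{supp}\nu}(X_i+u_i)-\langle\nu,u\rangle\right\}.\tag{7}$$

This is the dual form of Fernique's functional. Bounding the maximum below by $X_\tau+u_\tau$ gives the first of the following inequalities, and taking $u=0$ gives the second:

$$F(\mu)\ge EX_\tau,\qquad F(\nu)\le E\max_{i\in\operatorname{supp}\nu}X_i.\tag{8}$$

The expression in braces in (7) is unchanged when a constant is added to $u$. With all indices restricted to $\operatorname{supp}\nu$, it is at least

$$\min_iEX_i+(\min_i\nu_i)(\max_iu_i-\min_iu_i).$$

It therefore has a minimizer $u^\nu$. Since ties have probability zero, its partial derivative in $u_i$ is the probability that $i$ attains the maximum, less $\nu_i$. Thus the maximizer of $X+u^\nu$ over $\operatorname{supp}\nu$ has distribution $\nu$.

Suppose that $\operatorname{supp}\nu'\subset\operatorname{supp}\nu$, and that $\nu'=\nu$ outside a set $Q$ of diameter at most $\delta$. Apply Lemma 3.2 to $X+u^\nu$ on $\operatorname{supp}\nu$, with shift $u-u^\nu$. Let $u_i\to-\infty$ for $i\notin\operatorname{supp}\nu'$, and take the infimum over the other coordinates. The result is

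$$F(\nu)-F(\nu')\le\langle\nu'-\nu,u^\nu\rangle+\delta\min\left\{\kappa K(\nu'|\nu),\ 2\sqrt{\nu(Q)K(\nu'|\nu)}\right\}.\tag{9}$$

Let $\hat\mu$ be the empirical distribution of $\tau_1,\dots,\tau_n$. For a partition $\mathcal Q$ of $S$, define the random probability

$$\mu^{\mathcal Q}=\sum_{A\in\mathcal Q,\ \mu(A)>0}\hat\mu(A)\,\mu(\,\cdot\mid A),$$

and put $D_j=EK(\mu^{\mathcal P_j}|\mu)$. Note that $\mu^{\mathcal P_0}=\mu$ and $\mu^{\mathcal P_J}=\hat\mu$. By Jensen's inequality,

$$D_j\le\log\sum_A\frac{E\hat\mu(A)^2}{\mu(A)}=\log\sum_A\left(\mu(A)+\frac{1-\mu(A)}n\right),$$

where $A$ runs over the cells of $\mathcal P_j$ of positive mass. This gives (5).

Pass from $\mathcal P_j$ to $\mathcal P_{j+1}$ by splitting the cells of $\mathcal P_j$ one at a time, in a fixed order. Consider the step that splits $Q$ and changes the current partition $\mathcal Q$ into $\mathcal Q'$. Write $\nu=\mu^{\mathcal Q}$, $\nu'=\mu^{\mathcal Q'}$ and $K_Q=K(\nu'|\nu)$. These measures satisfy the conditions for (9), with $\delta=\delta_j$ and $\nu(Q)=\hat\mu(Q)$.

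Knowing $\nu$ is equivalent to knowing the number of draws in each cell of $\mathcal Q$. Given these numbers, the draws in $Q$ have distribution $\mu(\,\cdot\mid Q)$. Hence $E(\nu'\mid\nu)=\nu$, and the linear term in (9) has expectation zero.

The ratio $\nu_i/\mu_i$ is constant on each cell of $\mathcal Q$, and $\nu$ and $\nu'$ give these cells the same mass. Therefore

$$K(\nu'|\mu)=K(\nu|\mu)+K_Q,$$

and so $\sum_{Q\in\mathcal P_j}EK_Q=D_{j+1}-D_j$. Sum (9) over $Q\in\mathcal P_j$ and take expectations. Since $\sum_Q\hat\mu(Q)=1$, the Cauchy–Schwarz inequality gives

$$EF(\mu^{\mathcal P_j})-EF(\mu^{\mathcal P_{j+1}})\le\delta_j\min\left\{\kappa(D_{j+1}-D_j),\ 2\sqrt{D_{j+1}-D_j}\right\}.$$

Summing over $j$ and using (8) proves (6). ∎

We can now prove the main result. Write $\Lambda(x)=\min\{x,\sqrt x\}$.

**THEOREM 3.1.** *For every Gaussian process with continuous paths on a compact metric space, and every $n\ge1$,*

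$$E\Delta_n^h\le32\int_0^\infty\Lambda\left(\log\left(1+\frac{N(r)-1}{n}\right)\right)dr.\tag{10}$$

*Proof.* Let $p$ be a Borel map from $T$ onto a finite subset $S$ that moves each point by at most $\varepsilon$ in the metric of $T$. Apply Lemma 3.3 to the restriction of $f$ to $S$, with $\tau=p(t^*)$ and $\tau_k=p(t_k)$. As $\varepsilon\to0$, the left side of (6) tends to $E\Delta_n^h$ by dominated convergence. It suffices to bound the right side independently of $S$.

Let $r_0$ be the $\rho$-diameter of $T$, and put $r_j=2^{-j}r_0$. If $r_0=0$ we may take all $\delta_j=0$, so assume that $r_0>0$. Choose $J\ge2$ so large that $4r_{J-1}$ is less than every positive $\rho$-distance in $S$.

Let $p_j:T\to T$ take at most $N(r_j)$ values and satisfy $\rho(t,p_j(t))\le r_j$. For $j<J$, let $\mathcal P_j$ be the partition of $S$ into the level sets of $p_j\circ p_{j+1}\circ\dots\circ p_{J-1}$, and let $\mathcal P_J$ consist of the singletons. These partitions are successively finer, and $\mathcal P_0=\{S\}$. For $j<J$ we have $|\mathcal P_j|\le N(r_j)$, and the cells have diameter at most $4r_j$. We may thus take $\delta_j=4r_j$ for $j<J-1$, and $\delta_{J-1}=0$.

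Since $\kappa\le2$, the right side of (6) is at most

$$\sum_{j\ge0}8r_j\,\Lambda\left(\log\left(1+\frac{N(r_{j+1})-1}{n}\right)\right).$$

Now $8r_j=32(r_{j+1}-r_{j+2})$, and $N(r)\ge N(r_{j+1})$ for $r\le r_{j+1}$. This proves (10). ∎

For a centered process and $n=1$, the left side of (10) is $Ef^*$, so the theorem contains the entropy bound of Dudley (1967). For larger $n$, the integrand is bounded by a constant at the scale where $N(r)$ is about $n$. The usual chaining bound for the error of a net pays a factor $\sqrt{\log n}$ at that scale.

The proof applies to any random point $\tau$ in place of $t^*$, with $Ef(\tau)$ in place of $Ef^*$. Thus the simulated paths need only be maximized approximately, and the expected error of that maximization is added to the bound.

On the cube, dyadic partitions give a much better constant.

**THEOREM 3.2.** *For every $f\in\mathcal G(H,d)$ and every $n\ge1$,*

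$$E\Delta_n^h\le\sqrt{\frac\pi8}\,\frac{2^H\pi}{\sin\pi\alpha}\,n^{-\alpha}.\tag{11}$$

*In particular, for every $f\in\mathcal G(1/2,1)$,*

$$E\Delta_n^h\le\frac{\pi^{3/2}}{2\sqrt n}<\frac{2.79}{\sqrt n}.\tag{12}$$

*Proof.* Reduce to a finite set $S$ as before. Let $\mathcal P_j$ be induced by a partition of $[0,1]^d$ into $2^{jd}$ dyadic cubes, and take $J$ so large that $\mathcal P_J$ consists of singletons. Then $\delta_j=2^{-jH}$ is admissible. Put $D_j=D_J$ for $j>J$. Summation by parts and (5) give

$$\sum_{j<J}\delta_j(D_{j+1}-D_j)=\sum_{j\ge1}(\delta_{j-1}-\delta_j)D_j\le\sum_{j\ge1}(\delta_{j-1}-\delta_j)\log\left(1+\frac{2^{jd}}n\right).$$

If $\delta_j<r<\delta_{j-1}$, then $2^{jd}\le2^dr^{-1/\alpha}$. The last sum is therefore at most

$$\int_0^\infty\log\left(1+\frac{2^d}{n\,r^{1/\alpha}}\right)dr=\left(\frac{2^d}n\right)^\alpha\frac1\alpha\int_0^\infty\frac{dx}{1+x^{1/\alpha}}=\frac{2^H\pi}{\sin\pi\alpha}\,n^{-\alpha}.$$

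Multiplying by $\kappa$ proves (11). ∎

The constant in (12) holds for every prior in the class and every $n$. It is less than $4.21$ times the limiting constant that Al-Mharmah and Calvin (1996) obtain for Brownian motion with their optimal density.

## 4. Comparison with Other Non-Adaptive Algorithms

In this section $c$ and $C$, with or without subscripts, denote positive constants that depend only on $H$ and $d$. Both constructions use the following bound on the number of nearly maximal coordinates.

**LEMMA 4.1.** *Let $Y_i=m_i+\xi_i$, $1\le i\le k$, where the $m_i$ are constants and the $\xi_i$ are independent standard normal variables. For $u\ge0$,*

$$\sum_{i=1}^kP\left(Y_i\ge\max_jY_j-u\right)\le\exp\left(u\sqrt{2\log k}\right).\tag{13}$$

*Proof.* Shifting $\xi_i$ by $u$ shows that the $i$th term equals $E[e^{u\xi_i-u^2/2};\,Y_i=\max_jY_j]$. The sum is thus at most $E\exp(uM-u^2/2)$, where $M=\max_i\xi_i$. The Gaussian concentration inequality for 1-Lipschitz functions gives $Ee^{u(M-EM)}\le e^{u^2/2}$, and $EM\le\sqrt{2\log k}$. ∎

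We first show that the order in (11) cannot be improved, even by an algorithm that knows both the prior and $n$. For $H=1/2$ and $d=1$ this follows from Ritter's (1990) lower bound for Brownian motion.

**THEOREM 4.1.** *For every $n\ge1$ there is a centered $f\in\mathcal G(H,d)$ such that every non-adaptive algorithm $\mathcal A$ satisfies*

$$E\Delta_n^{\mathcal A}\ge c\,n^{-\alpha}.$$

*Proof.* Let $m=\lceil(2^{d+2}n)^{1/d}\rceil$, and let $J$ be the least integer with $\prod_{j=1}^J2^j\ge m$. Put $b_j=2^j$ for $j<J$. Choose $2\le b_J\le2^J$ so that $B=\prod_{j=1}^Jb_j$ satisfies $m\le B\le2m$. Define

$$\ell_{J+1}=1,\qquad\ell_j=\frac{\ell_{j+1}}{b_j+1}\quad(1\le j\le J),\qquad\ell_0=\frac{\ell_1}3.$$

Then $\ell_j\ge3\ell_{j-1}$. Since $\prod_j(1+1/b_j)\le5$, we also have $\ell_0\ge1/(30m)$.

Call the $B$ points $\sum_{j=1}^Ji_j\ell_j$, with integer digits $0\le i_j<b_j$, nodes. By induction, $\sum_{k=1}^j(b_k-1)\ell_k\le\ell_{j+1}-\ell_j$. Thus the nodes lie in $[0,1]$, and two nodes whose highest differing digit is the $j$th are at least $\ell_{j-1}$ apart. With independent standard normal variables $\xi_{j,i}$, set

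$$g\Big(\sum_ji_j\ell_j\Big)=\sum_j\ell_{j-1}^H\,\xi_{j,i_j}.$$

For two such nodes $s$ and $t$,

$$\operatorname{Var}(g(s)-g(t))\le2\sum_{k=1}^j\ell_{k-1}^{2H}\le C\ell_{j-1}^{2H}\le C|s-t|^{2H}.$$

Extend $g$ linearly between consecutive nodes, and as a constant beyond the last node. By the triangle inequality the same bound holds on $[0,1]$, with $9C$ in place of $C$.

Let $g_1,\dots,g_d$ be independent copies of $g$, and put $f(t)=c_1\sum_kg_k(t^{(k)})$, where $t^{(k)}$ is the $k$th coordinate of $t$. For a suitable $c_1$, this process belongs to $\mathcal G(H,d)$.

Let $v$ be a point whose coordinates are all nodes. Then $(f^*-f(v))/c_1$ is a sum of independent nonnegative terms $\ell_{j-1}^H(\max_i\xi_{j,i}-\xi_{j,i_j})$, one for each coordinate and each $j$. Lemma 4.1 and symmetry give

$$P(f^*-f(v)\le c_1y)\le B^{-d}\exp\Big(dy\sum_j\ell_{j-1}^{-H}\sqrt{2\log b_j}\Big)\le B^{-d}\exp(C_1y\,\ell_0^{-H}),$$

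because $\sum_j3^{-(j-1)H}\sqrt j<\infty$. For $y=\ell_0^H(\log2)/C_1$, this probability is at most $2B^{-d}$.

The value of $f$ at any site is at most its maximum over the neighboring points $v$, of which there are at most $2^d$. Conditioning on the sites, we obtain

$$P(\Delta_n^{\mathcal A}\le c_1y)\le2^{d+1}nB^{-d}\le\tfrac12.$$

Since $y\ge c_2n^{-\alpha}$, the theorem follows. ∎

The next theorem shows that the sites must depend on the prior. It applies to equal spacing, to uniform sampling and, when $d=1$, to sampling from the Beta(2/3,2/3) density.

**THEOREM 4.2.** *For each $n$, let $\mathcal A_n$ be a non-adaptive algorithm with $n$ sites in $[0,1]^d$, fixed before the prior is chosen. There is a centered $f\in\mathcal G(H,d)$ such that*

$$E\Delta_n^{\mathcal A_n}\ge c\,n^{-\alpha}\sqrt{\log n}\quad\text{for infinitely many }n.\tag{14}$$

*Proof.* We construct a process on the torus $\mathbb R^d/\mathbb Z^d$ with sharp peaks at many scales, and then choose a translate of it. Distances on the torus are those induced by the maximum norm.

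*One scale.* For a large integer $m$, put

$$\eta=\frac1{2m},\qquad w=\eta^2,\qquad b=\sqrt{(1-H)\log m},\qquad\varepsilon=\tfrac12bw^H.$$

Divide the torus into $m^d$ cubes of side $2\eta$, with centers $z_i$. Let $\psi(r)=\min\{r^H,w^{H-1}r\}$. With independent standard normal variables $\xi_i$, define

$$g_m(t)=\sum_i\xi_i\left(\eta^H-\psi(|t-z_i|)\right)^+.$$

The $i$th term vanishes outside the $i$th cube. The paths of $g_m$ are Lipschitz, and $E\sup|g_m|\to0$ as $m\to\infty$. Since $\psi$ is increasing and subadditive, for $r=|s-t|>0$ we have

$$\operatorname{Var}(g_m(s)-g_m(t))\le2r^{2H}\min\left\{(r/w)^{1-H},\ 1,\ (\eta/r)^H\right\}^2.\tag{15}$$

Let $g$ be a fixed function with Lipschitz constant $L$. We claim that, with probability tending to one as $m\to\infty$, there is a center $z_I$ such that

$$(g+g_m)(t)\le(g+g_m)(z_I)-\varepsilon\quad\text{whenever }|t-z_I|\ge w.\tag{16}$$

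Let $I$ maximize $Y_i=g(z_i)+\eta^H\xi_i$. For large $m$, at least $m^{1-H}$ centers lie within distance $\eta^H$ of a maximizer of $g$. With probability tending to one, one of them has $\xi_i\ge b+L$. In that case

$$Y_I\ge\max g+b\eta^H,\qquad\xi_I\ge b.$$

Lemma 4.1, applied to the $\eta^{-H}Y_i$ with $u=1/\log m$, shows that the expected number of indices $i\ne I$ with $Y_i\ge Y_I-\eta^H/\log m$ tends to zero. We may therefore assume that there are none.

If $t$ lies in the $i$th cube and $i\ne I$, then

$$(g+g_m)(t)\le\max\{\max g,\ Y_i+L\eta\}\le Y_I-\frac{\eta^H}{\log m}+L\eta\le Y_I-\varepsilon$$

for large $m$. If $t$ lies in the $I$th cube and $r=|t-z_I|\ge w$, then

$$Y_I-(g+g_m)(t)\ge br^H-Lr\ge(b-L)w^H\ge\varepsilon$$

once $b\ge2L$. This proves the claim.

*Many scales.* Take independent processes $g_{m_1},g_{m_2},\dots$, with parameters $\eta_l$, $w_l$ and $\varepsilon_l$. Choose $m_l$ successively, so large that the following conditions hold (the last two for $l\ge2$).

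1. Property (16) holds with probability at least $3/4$ for $m=m_l$ and $g=\sum_{k<l}g_{m_k}$. This is possible by conditioning on $g$ and using dominated convergence.
2. $E\sup|g_{m_l}|\le2^{-l-4}\min_{k<l}\varepsilon_k$.
3. $\eta_l\le w_{l-1}/2$.

By condition 2, the series $G=\sum_lg_{m_l}$ almost surely converges uniformly, and $G$ is a centered Gaussian process. By condition 3, a given $r$ belongs to at most one interval $[w_l,\eta_l]$, and the other minima in (15) are dominated by two geometric sequences. Hence $\operatorname{Var}(G(s)-G(t))\le C|s-t|^{2H}$. For a suitable $c_1$, every translate

$$f_\theta(t)=c_1G(t-\theta),\qquad t\in[0,1]^d,$$

belongs to $\mathcal G(H,d)$.

By condition 2 and Markov's inequality, $\sum_{k>l}\sup|g_{m_k}|\le\varepsilon_l/4$ with probability at least $3/4$. Thus, with probability at least $1/2$, the center $z_I$ chosen at the $l$th scale satisfies

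$$G(t)\le\max G-\varepsilon_l/2\quad\text{whenever }|t-z_I|\ge w_l.\tag{17}$$

*Choice of the translate.* Let $n_l=\lfloor(2w_l)^{-d}/2\rfloor$, and let $\theta$ be uniform on the torus and independent of everything else. Given $G$ and the sites of $\mathcal A_{n_l}$, the point $z_I+\theta$ is uniform. It lies within distance $w_l$ of some site with probability at most $n_l(2w_l)^d\le1/2$.

Let $p_l(\theta)$ be the probability that the error of $\mathcal A_{n_l}$ on $f_\theta$ is at least $c_1\varepsilon_l/2$. By (17),

$$\int p_l(\theta)\,d\theta\ge\tfrac14.\tag{18}$$

Fatou's lemma, applied to $1-p_l$, gives $\int\limsup_lp_l(\theta)\,d\theta\ge1/4$. Some $\theta$ therefore has $p_l(\theta)\ge1/5$ for infinitely many $l$. Since $\varepsilon_l\ge c_2n_l^{-\alpha}\sqrt{\log n_l}$, the process $f=f_\theta$ satisfies (14). ∎

This construction also shows that Theorem 3.2 cannot be proved from tail bounds on the increments alone. If $\theta$ is left random, the process $f=f_\theta$ is a mixture of Gaussian processes and satisfies

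$$E\exp\big(u(f(s)-f(t))\big)\le\exp\big(u^2|s-t|^{2H}/2\big),\qquad u\in\mathbb R.$$

By (18), every non-adaptive algorithm has expected error at least $c\,n^{-\alpha}\sqrt{\log n}$ on this process for $n=n_l$, even if it knows the law of the process.

## 5. Conclusions

Independent sampling from the distribution of the maximizer satisfies the entropy bound (10) for every continuous Gaussian prior on a compact metric space. Over $\mathcal G(H,d)$ its worst-case order is $n^{-H/d}$, which is optimal among non-adaptive algorithms. The improvements available for Brownian motion, a flatter density and deterministic spacing, can therefore change only the constant in the worst case. Ignoring the prior changes the order. There is a centered prior, with increment variances no larger than those of Brownian motion, for which the ratio of the expected error of equal spacing to that of the random algorithm is unbounded.

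These statements do not make the algorithm optimal for each individual prior, and Brownian motion already shows that it need not be. Our lower bounds do not cover adaptive algorithms. We also do not know the best constant in (12). It lies between the Brownian value $0.6759\ldots$ and $\pi^{3/2}/2=2.784\ldots$.
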